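# Estimating the Average Degree by Contraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that we know bounds $0<L\le d\le U$ on the average degree $d$ of a network, and that for any $c>0$ we can draw independent nodes with probability proportional to their degree plus $c$. Dasgupta, Kumar, and Sarlós showed that $d$ can then be estimated to relative error $O(\epsilon)$, with probability $1-\delta$, from
$$O\left(\frac{\log(1/\delta)}{\epsilon^2}+\log\frac UL\left(\log\frac1\delta+\log\log\frac UL\right)\right)$$
samples. We give a short proof of this bound for a modified estimator. After an offset is added to both parts of their ratio estimator, feeding the output back as the next value of $c$ contracts the multiplicative error. The proof needs one expectation, Hoeffding's inequality, and a linear recurrence. We also derive the guarantee for their original estimator, with sample sizes of the same order, from the same expectation.

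## 1. INTRODUCTION

The average degree is a basic statistic of a network, but uniform node samples can estimate it poorly, since they may miss a few nodes of very large degree. Dasgupta, Kumar, and Sarlós [6] proposed sampling a node $u$ with probability proportional to $\deg(u)+c$, where $c$ is chosen by the algorithm. Their main theorem [6, Theorem 17] states that, given independent samples of this kind and bounds $0<L\le d\le U$, the number of samples displayed above suffices to output a value in $[(1-2\epsilon)d,(1+4\epsilon)d]$ with probability at least $1-\delta$.

Their estimator, Combined, joins two procedures, each with its own analysis. Smooth is a ratio estimator that is accurate when $c$ is within a constant factor of $d$; it is analyzed through first and second moments [6, Theorem 8]. Guess&Smooth finds such a $c$ by doubling. Its analysis needs two-sided bounds on the probability of sampling a low degree node [6, Lemma 15], and an argument that the search stops neither too early nor too late [6, Theorem 16].

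In this paper we show that one procedure, analyzed once, does both jobs. Measure the error of a guess $c$ by
$$\rho(c)=\max(c/d,\;d/c).$$
We add an offset $t$ to the numerator and denominator of Smooth, with $t$ equal to the permitted sampling error. From *any* guess $c>0$, the output $c'$ then satisfies
$$\rho(c')\le 1+2t\,(1+\rho(c))$$
with high probability. With $t=1/4$, each round at least halves the excess of $\rho$ over $3$. One more round with $t=\epsilon/10$ gives $\rho\le1+\epsilon$.

This proves the bound of [6] in the same model and for the same range of parameters, with the narrower interval $(1\pm\epsilon)d$ (Theorem 3). The proof has no second moments, no estimate for low degree nodes, and no stopping rule. It is contained in Sections 4.2 and 4.3. Section 5, which it does not use, proves the guarantee for Combined itself.

## 2. RELATED WORK

**Average degree.** Feige [8] studied estimation from uniform node samples, and Goldreich and Ron [9] added neighbor queries; Eden and Seshadhri [7] give a short recent treatment of that model. Beretta and Tětek [3] and Beretta, Chakrabarty, and Seshadhri [2] also allow random edges. Chierichetti and Haddadan [5] prove lower bounds for algorithms that crawl the graph. These results concern other forms of access, and we know of no proof of the present bound other than that of [6]. The sampling distribution, the ratio estimator with its expectation calculation, and the plan of obtaining a rough estimate before a precise one all come from [6].

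**Ratios of normalizing constants.** Smooth is an instance of umbrella sampling, or ratio importance sampling, studied by Torrie and Valleau [15] and Chen and Shao [4]. Feeding an estimate back into such a scheme is a familiar idea. It appears in the iterative bridge estimator of Meng and Wong [14] and in the weight recursions of multicanonical and adaptive umbrella sampling [1, 13]. Our update can be read as a two-bin recursion of the latter kind with a pseudocount.

Guédon, Baey, and Kuhn [10] adapt the sampling distribution to the current estimate by stochastic approximation, including for mixtures of the form used here. They prove almost sure convergence and asymptotic normality. Adding a constant to both parts of an empirical odds ratio is also classical; see Haldane [11].

We claim none of these devices. Our contribution is the finite-sample contraction inequality obtained by matching the offset to the sampling error, and the short proof that follows from it.

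## 3. PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ nodes and average degree $d=\frac1n\sum_{u\in V}\deg(u)$. An algorithm is given bounds $0<L\le d\le U$, but not $n$. For any real $c>0$ it may draw a fresh, independent node from the distribution $\mathcal D_c$ (written $\mathcal D_{\mathrm d,c}$ in [6]), where
$$\Pr_{\mathcal D_c}[u]=\frac{\deg(u)+c}{n(d+c)},$$
and observe its degree. This counts as one sample. As usual, logarithms inside $O(\cdot)$ are taken to be at least $1$.

The only property of $\mathcal D_c$ that we use is
$$\mathop{\mathbb E}_{u\sim\mathcal D_c}\left[\frac{c}{\deg(u)+c}\right]=\sum_{u\in V}\frac{c}{n(d+c)}=\frac{c}{c+d}.\tag{1}$$
The only outside result is the following.

THEOREM 1 (HOEFFDING [12]). *Let $t>0$ and $0<\eta<1$. If $X$ is the average of*
$$r(t,\eta)=\left\lceil\frac{\ln(2/\eta)}{2t^2}\right\rceil$$
*independent random variables with values in $[0,1]$, then $|X-\mathbb E[X]|\le t$ with probability at least $1-\eta$.*

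## 4. A CONTRACTING ESTIMATOR

In this section we describe the estimator, analyze one round of it, and deduce the main theorem.

### 4.1 Algorithms

**Algorithm 1** Refine$(c,t,\eta)$

1. Draw $r=r(t,\eta)$ nodes $u_1,\dots,u_r$ from $\mathcal D_c$.
2. Set $X=\dfrac1r\displaystyle\sum_{i=1}^r\frac{c}{\deg(u_i)+c}$.
3. Return $c'=c\cdot\dfrac{1-X+t}{X+t}$.

Since $0\le X\le1$ and $t>0$, the output is always positive. Deleting the two offsets in step 3 gives the Smooth estimate $c(1-X)/X$.

**Algorithm 2** Iterate$(L,U,\epsilon,\delta)$

1. Set $c_0=L$ and $k=\lceil\log_2(U/L)\rceil$.
2. For $j=1,\dots,k$, set $c_j=\text{Refine}(c_{j-1},\,1/4,\,\delta/(2k))$.
3. Return $\hat d=\text{Refine}(c_k,\,\epsilon/10,\,\delta/2)$.

### 4.2 Accuracy of Refine

The offset turns the numerator and the denominator into overestimates, so neither can be much too small, however poor the guess is. Recall that $\rho(c)=\max(c/d,d/c)$.

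LEMMA 2. *For all $c,t>0$ and $0<\eta<1$, with probability at least $1-\eta$ the output $c'$ of* Refine$(c,t,\eta)$ *satisfies*
$$\rho(c')\le1+2t\,(1+\rho(c)).\tag{2}$$

PROOF. Let $p=c/(c+d)$. By (1) and Theorem 1, we have $|X-p|\le t$ with probability at least $1-\eta$; assume that this holds. Since $c/d=p/(1-p)$,
$$\frac{c'}{d}=\frac AB,\qquad\text{where}\quad A=\frac{1-X+t}{1-p},\quad B=\frac{X+t}{p}.$$
In each of $A$ and $B$, the numerator exceeds the denominator by an amount in $[0,2t]$. Hence
$$1\le A\le1+2t\left(1+\frac cd\right),\qquad 1\le B\le1+2t\left(1+\frac dc\right).$$
Therefore $\rho(c')=\max(A/B,B/A)\le\max(A,B)\le1+2t(1+\rho(c))$. □

### 4.3 Sample complexity of Iterate

THEOREM 3. *Let $0<\epsilon\le1/2$, $0<\delta<1$, and $0<L\le d\le U$. In the sampling model of Section 3, the output of* Iterate *satisfies $(1-\epsilon)d\le\hat d\le(1+\epsilon)d$ with probability at least $1-\delta$. On every run, the number of samples is*
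$$O\left(\frac{\log(1/\delta)}{\epsilon^2}+\log\frac UL\left(\log\frac1\delta+\log\log\frac UL\right)\right).\tag{3}$$

PROOF. Each call to Refine uses fresh samples, so Lemma 2 applies conditionally on the earlier calls. By the union bound, (2) holds in all calls with probability at least $1-\delta$; assume that it does.

For $t=1/4$, inequality (2) reads $\rho(c_j)-3\le\frac12(\rho(c_{j-1})-3)$. Since $\rho(c_0)\le U/L\le2^k$, we get $\rho(c_k)\le4$. The last call then gives
$$\rho(\hat d)\le1+\frac{\epsilon}{5}(1+4)=1+\epsilon,$$
and so $(1-\epsilon)d\le d/(1+\epsilon)\le\hat d\le(1+\epsilon)d$.

Each of the first $k$ calls draws $\lceil8\ln(4k/\delta)\rceil$ samples, and the last draws $\lceil50\epsilon^{-2}\ln(4/\delta)\rceil$. The total is bounded by (3). □

**Why the offset is needed.** Smooth itself does not contract. Let $G$ consist of a clique on $s$ nodes and $n-s$ isolated nodes. With probability at least $1-rc/d$, all $r$ samples lie in the clique, and Smooth returns $s-1=(n/s)d$. Thus a guess that is far too small can be followed by an arbitrarily large overestimate.

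## 5. SAMPLE COMPLEXITY OF COMBINED

In this section we show that (1) also suffices to analyze the original estimator. With $k=\lceil\log_2(U/L)\rceil$, we state its two stages as follows.

1. (Guess&Smooth) For $c=L,2L,\dots,2^{k-1}L$, draw $r$ nodes from $\mathcal D_c$ and compute the fraction $F$ of them with degree at most $c$. Keep the first $c$ with $F\ge\theta$. If there is none, take $c=U$.
2. (Smooth) For this $c$, compute $X$ as in Algorithm 1 from $\tilde r$ fresh samples. Return $\hat d=c(1-X)/X$.

The proof of [6, Theorem 16] compares $F$ with a constant above $1/2$ in one direction and a constant below $1/2$ in the other. We therefore allow any fixed threshold $\theta\in(0,1)$. The sample sizes below have the same order as in [6], but the constants are ours.

THEOREM 4. *Fix $\theta\in(0,1)$ and let $\gamma=\min(\theta,1-\theta)/3$. Under the assumptions of Theorem 3, run the two stages with $r=r(\gamma,\delta/(2k))$ (if $k\ge1$) and $\tilde r=r(\gamma\epsilon/3,\delta/2)$. Then $(1-2\epsilon)d\le\hat d\le(1+4\epsilon)d$ with probability at least $1-\delta$. The number of samples is bounded by (3), with a constant depending only on $\theta$.*

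PROOF. We have $\deg(u)\le c$ exactly when $Z=c/(\deg(u)+c)$ is at least $1/2$. By (1) and Markov's inequality for $Z$ and for $1-Z$,
$$1-2d/c\le\Pr_{\mathcal D_c}[\deg(u)\le c]\le2c/d.$$
By Theorem 1 and the union bound, with probability at least $1-\delta/2$ every computed fraction satisfies
$$1-2d/c-\gamma\le F\le2c/d+\gamma.$$
Since $3\gamma\le\theta\le1-3\gamma$, an accepted guess is then at least $\gamma d$, and a rejected guess is at most $d/\gamma$. The chosen $c$ is accepted or equals $U$, so $c\ge\gamma d$. It equals $L$ or is at most twice a rejected guess, so $c\le2d/\gamma$. Hence both $p=c/(c+d)$ and $1-p$ are at least $\gamma/3$.

Given such a $c$, Theorem 1 yields $|X-p|\le\gamma\epsilon/3$ with probability at least $1-\delta/2$. Then $(1-X)/(1-p)$ and $X/p$ both lie in $[1-\epsilon,1+\epsilon]$. Their ratio is $\hat d/d$, so for $\epsilon\le1/2$,
$$1-2\epsilon\le\frac{1-\epsilon}{1+\epsilon}\le\frac{\hat d}{d}\le\frac{1+\epsilon}{1-\epsilon}\le1+4\epsilon.$$
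The two failure probabilities sum to at most $\delta$, and at most $kr+\tilde r$ samples are drawn. □

## 6. CONCLUSIONS

We derived the sample bound of Dasgupta, Kumar, and Sarlós from a single contraction inequality, which covers both the search for the right scale and the final estimate. The argument uses no graph structure, so it applies equally to the mean of any finite list of nonnegative weights under the same sampling access. Like [6, Theorem 17], our theorems assume independent samples. We have not revisited the random walk implementation or the experiments of [6], and it would be useful to compare Iterate with Combined in that setting.
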